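# Optimally Summarizing Histories in Decentralized POMDPs Under Arbitrary Delayed Information Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Under one-sided information sharing, two agents in a decentralized partially observable Markov decision process (Dec-POMDP) can act optimally on a belief state and a belief about that belief state. This paper determines which other forms of sharing allow such a summary, and how large the summary must be. We treat any number of agents and every pattern in which each agent receives each stream of actions or observations either after a fixed delay or never. A pattern either ranks the agents in $k$ levels or contains a fork. With $k$ levels, beliefs of order $k$ always suffice and beliefs of order $k-1$ may not. Moreover, the number of history clusters that an $\epsilon$-optimal policy needs at a given time is at most $k-1$ iterated exponentials of a polynomial in $1/\epsilon$, whatever the horizon, and this height is exact. With a fork, beliefs of all orders together may fail, and even a constant loss may require exponentially many clusters in the elapsed time.

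## 1. Introduction

Dec-POMDPs model teams whose members share a reward but act on different observations (Bernstein et al., 2002). A single agent can replace its history with a belief state. In a team, each agent must also anticipate the others, so planners usually work with histories, which they cluster or prune (Hansen et al., 2004; Seuken & Zilberstein, 2007; Oliehoek et al., 2013).

Information sharing can restore a notion of state. When all data become common after a fixed delay, one belief and a window of recent data suffice (Nayyar et al., 2011; 2013). Xie et al. (2020) studied two agents, of which agent 1 instantly learns what agent 2 sees and does. Their Theorem 1 states that optimal policies need only agent 1's belief state and agent 2's distribution over it, the *belief occupancy state*.

Later work relaxed this assumption. Dave et al. (2021a) allowed a delay between the two agents and noted an extension to two nested groups. Dave et al. (2021b) treated any number of nested groups under a worst-case criterion, with sets in place of beliefs. Peralez et al. (2024) considered instantaneous hierarchies of $n$ agents, solving each backup as an extensive-form game whose nodes are clustered by nested beliefs. These results all give sufficient conditions.

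Two neighboring fields suggest where the boundary lies. In distributed synthesis, hierarchies are decidable at non-elementary cost (Peterson & Reif, 1979; Pnueli & Rosner, 1990), and undecidability is characterized by *information forks* (Finkbeiner & Schewe, 2005). We borrow that notion, although our problems have a finite horizon and are all decidable. In two-player zero-sum games, Gensbittel et al. (2019) showed that information structures admit finite approximations when one player knows the other's signal, but not in general.

In this paper, we replace the sufficient conditions with a classification of all fixed-delay patterns. Theorem 1 gives the exact order of beliefs required by each pattern and contains the theorem of Xie et al. as a special case. Its sufficiency part is an expected-reward counterpart of the result of Dave et al. (2021b). The principal new results are its two converses and Theorems 2 and 3, which measure how far *any* summary, made of beliefs or not, can compress histories.

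## 2. Dec-POMDPs With Delayed Information Sharing

We first describe the model, and then the feature of a sharing pattern on which our results depend.

### 2.1. Multi-agent Formulation

**Definition 1** (Bernstein et al.)**.** *An $n$-agent Dec-POMDP is a tuple $M\doteq\langle X,U,Z,r,p\rangle$ with finite sets of states $X$, joint actions $U=\prod_iU^i$ and joint observations $Z=\prod_iZ^i$. Taking $u$ in $x$ yields reward $r(x,u)$, and leads to state $x'$ and observation $z$ with probability $p^{u,z}_{x,x'}$. The size of $M$ is $\max\{|X|,|U|,|Z|\}$.*

Given an initial distribution, a finite horizon $\ell$ and $\gamma\in(0,1]$, the team maximizes $E\sum_{\tau<\ell}\gamma^\tau r(x_\tau,u_\tau)$.

The process generates $2n$ *streams*. For $t\ge1$, entry $t$ of the observation stream $z^i$ is $z^i_t$, and entry $t$ of the action stream $u^i$ is $u^i_{t-1}$. Earlier entries are blank.

**Definition 2.** *A sharing pattern $\delta$ assigns a delay $\delta(i,\phi)\in\{0,1,\dots,\infty\}$ to each agent $i$ and stream $\phi$, with $\delta(i,z^i)=\delta(i,u^i)=0$. The history $o^i_\tau$ consists of the entries $t\le\tau-\delta(i,\phi)$ of each stream $\phi$. Agent $i$ receives $\phi$ if $\delta(i,\phi)<\infty$.*

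We write $D$ for the largest finite delay. Policies map histories to actions deterministically, which loses no value.

### 2.2. Levels and Forks

An agent can recompute actions that it does not receive, provided it knows the data on which they were based. The next definition, adapted from Finkbeiner & Schewe (2005), takes this into account.

**Definition 3.** *The set $H^i$ of streams hidden from agent $i$ is the smallest set containing*

- *every observation stream that $i$ does not receive, and*
- *every action stream $u^{i'}$ that $i$ does not receive and whose owner $i'$ receives a stream in $H^i$.*

*A fork is a pair of agents whose hidden sets are incomparable under inclusion. In a fork-free pattern, the distinct hidden sets form a chain $H_1\subsetneq\dots\subsetneq H_k$. We then say that the pattern has $k$ levels, and that agent $i$ has level $j$ if $H^i=H_j$.*

| Pattern | Type |
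|---|---|
| Everything is shared, with arbitrary finite delays | $1$ level |
| One-sided sharing, with any delay, with or without agent 2's actions | $2$ levels |
| Agent $i$ receives the streams of agents $i,\dots,n$ | $n$ levels |
| No sharing, or sharing of actions only ($n\ge2$) | fork |
| A supervisor hears two subordinates, who hear nobody else | fork |

A *route* is a sequence of distinct streams $\phi_0,\dots,\phi_h$, where $\phi_0$ is an observation stream and each later $\phi_g$ is the action stream of an agent that receives $\phi_{g-1}$. The route *reaches* every agent that receives $\phi_h$.

**Lemma 1** (Proof in App. A.1)**.**
*(a) If $H^i\not\subseteq H^{i'}$, some route contained in $H^i$ reaches $i'$.*
*(b) Given the decision rules before time $\tau$, the history $o^i_\tau$ determines the entries $t\le\tau-D$ of every stream outside $H^i$.*

### 2.3. Limitations of Existing Statistics

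The results recalled in Section 1 do not say whether their assumptions can be weakened, or whether shallower beliefs would do. Nor does the existence of a real-valued statistic show by itself that anything has been compressed, since it may take a different value on every history. We therefore ask: *for a given sharing pattern, what order of beliefs must the agents hold, and how many histories must they tell apart?*

## 3. From One-Sided to Arbitrary Sharing

The *augmented state* $y_\tau$ consists of $x_\tau$ and the entries $\tau-D+1,\dots,\tau$ of all streams. It lies in a set $Y$ with $|Y|\le|X|(|U||Z|+1)^D$. The *window* $w^i_\tau$ is the part of those entries that agent $i$ has received by time $\tau$, so it is a function of $y_\tau$. For a set $S$ of streams, $c^S_\tau$ denotes their entries $t\le\tau-D$.

### 3.1. Optimality of Belief-Dependent Policies

For the positive result, one belief per level is enough.

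**Definition 4.** *In a pattern with $k$ levels, let $c^j_\tau$ be $c^S_\tau$ for $S$ the complement of $H_j$. The nested belief states under a joint policy are*
$$s^0_\tau\doteq y_\tau,\qquad s^j_\tau\doteq\mathrm{Law}(s^{j-1}_\tau\mid c^j_\tau),\quad j=1,\dots,k.$$

For the negative results, we allow a much richer hierarchy, in the manner of Mertens & Zamir (1985). It is defined for every pattern.

**Definition 5.** *Fix a joint policy and a time $\tau$. For every set $S$ of streams, let $h^S_0$ be constant and let*
$$h^S_{m+1}\doteq\mathrm{Law}\big(y_\tau,(h^{S'}_m)_{S'}\mid c^S_\tau\big),$$
*where $S'$ ranges over all sets of streams. The policy has order $m\le\infty$ if, for all $i$ and $\tau$, the action $u^i_\tau$ is almost surely a function of $w^i_\tau$ and of the $h^S_{m'}$ with $m'\le m$ finite and $S\cap H^i=\emptyset$.*

By conditioning on its window, an agent recovers from these objects its own posterior on the state, its posterior on the other agents' posteriors, and so on.

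**Theorem 1** (Proof in App. A.2 and A.4)**.** *Let $\delta$ be any sharing pattern.*

*(a) If $\delta$ has $k$ levels, every Dec-POMDP has an optimal policy in which each agent $i$ of level $j$ plays*
$$u^i_\tau=a^i_\tau(w^i_\tau,s^j_\tau,\dots,s^k_\tau).\tag{1}$$
*This policy has order $k$.*

*(b) If $\delta$ has $k$ levels, some Dec-POMDP has no optimal policy of order $k-1$.*

*(c) If $\delta$ has a fork, some Dec-POMDP has no optimal policy of order $\infty$.*

Under instantaneous one-sided sharing, $k=2$ and $D=0$. The windows are empty, $s^1_\tau$ is agent 1's belief state, and $s^2_\tau$ is the belief occupancy state. Part (a) is then Theorem 1 of Xie et al. (2020), in which the planner uses $s^2_\tau$ to select agent 1's rule. In general, the required order is the number of levels, however long the delays and however many agents each level contains.

### 3.2. Sufficiency of Nested Belief States

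Suppose that $\delta$ has $k$ levels, and call a joint decision rule $a$ *belief-dependent* if it has the form (1). Let $e^j$ collect entry $\tau+1-D$ of each stream outside $H_j$, so that $c^j_{\tau+1}=(c^j_\tau,e^j)$.

**Lemma 2** (Proof in App. A.2)**.** *If the rule $a$ used at time $\tau$ is belief-dependent, then $s^j_{\tau+1}=T^j(s^{j:k}_\tau,a,e^j)$ for maps $T^j$ that do not depend on earlier rules. Given $c^k_\tau$, the expected immediate reward and the law of $e^k$ are functions $R(s^k_\tau,a)$ and $\Omega(\cdot\mid s^k_\tau,a)$.*

A central planner can therefore use $s^k_\tau$ as its state.

**Corollary 1** (Proof in App. A.2)**.** *For any rules before time $\tau$, the best expected reward-to-go given $c^k_\tau$ is a function $\upsilon^*_\tau(s^k_\tau)$. With $\upsilon^*_\ell=0$ and $a$ ranging over belief-dependent rules, every reachable $s$ satisfies*
$$\upsilon^*_\tau(s)=\max_a\Big\{R(s,a)+\gamma\sum_e\Omega(e\mid s,a)\,\upsilon^*_{\tau+1}\big(T^k(s,a,e)\big)\Big\}.$$

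## 4. Exploiting the Nested Value Function

Xie et al. (2020, Lemma 5) represent the optimal value function by a family of sets of $\alpha$-vectors. With $k$ levels, the sets are nested $k$ deep.

**Lemma 3** (Proof in App. B.1)**.** *If $\delta$ has $k$ levels, there is a finite nested family $\Lambda_\tau$, with innermost elements $\beta_1\in\mathbb R^Y$, such that*
$$\upsilon^*_\tau(s^k)=\max_{\beta_k\in\Lambda_\tau}\sum_{s^{k-1}}s^k(s^{k-1})\max_{\beta_{k-1}\in\beta_k}\cdots\max_{\beta_1\in\beta_2}\sum_ys^1(y)\beta_1(y).$$

Rounding the innermost vectors leaves boundedly many sets at each depth. To state what this saves, we use a measure of compression that does not mention beliefs. After history $o^i_\tau$, agent $i$ follows a *continuation policy*, which maps the data it receives after time $\tau$ to its actions from time $\tau$ on.

**Definition 6.** *A joint policy has width at most $K$ at time $\tau$ if each agent has at most $K$ distinct continuation policies over all its $\tau$-step histories.*

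Equivalently, each agent can replace its history at time $\tau$ with one of $K$ labels. Width thus counts history clusters, or the policy trees retained by dynamic programming.

We call $M$ *normalized* if its rewards are nonnegative and sum to at most $1$ along every possible trajectory of at most $\ell$ steps, from any state. An affine change of rewards normalizes any model. We write $\exp_0(v)\doteq v$ and $\exp_{j+1}(v)\doteq2^{\exp_j(v)}$.

### 4.1. Upper Bounds on Width

**Theorem 2** (Proof in App. B.1)**.** *Let $\delta$ have $k$ levels, let $M$ be normalized, and let $\epsilon>0$. Put*
$$N_j\doteq\exp_{j-1}\big((\lfloor1/\epsilon\rfloor+1)^{|Y|}\big).$$
*For every set $C$ of times, some $|C|\epsilon$-optimal policy has width at most $|Y|N_1\cdots N_k$ at every time in $C$.*

The width bound depends neither on the horizon nor on the times in $C$. When $D=0$, it does not depend on the numbers of actions and observations either.

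### 4.2. Lower Bounds on Width

The next bounds hold for each individual pattern. They use time-homogeneous models of bounded size, so they do not come from large alphabets or from a clock in the state. Let $\Delta\doteq(n+1)(D+1)$.

**Theorem 3** (Proof in App. B.2 and B.3)**.**

*(a) If $\delta$ has $k$ levels, there is a constant $\nu_0(\delta)$ with the following property. For every sufficiently small $\epsilon$, there are a normalized model of size at most $\nu_0(\delta)$ and a time at which every $\epsilon$-optimal policy has width at least $\exp_{k-1}(\epsilon^{-1/18})$.*

*(b) If $\delta$ has a fork and $0<\epsilon<1$, there is a constant $\nu_1(\delta,\epsilon)$ with the following property. For every integer $t_0\ge1$, there is a normalized model of size at most $\nu_1(\delta,\epsilon)$ in which every $\epsilon$-optimal policy has width at least $(1-\epsilon)^2\,2^{t_0}/16$ at time $t_0\Delta$.*

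Let $W_\delta(\nu,\epsilon)$ be the least $K\le\infty$ such that, for every normalized model of size at most $\nu$, every horizon and every time $\tau$, some $\epsilon$-optimal policy has width at most $K$ at $\tau$. The two theorems combine as follows.

**Corollary 2.** *If $\delta$ has $k$ levels and $\nu\ge\nu_0(\delta)$ is fixed, then*
$$W_\delta(\nu,\epsilon)=\exp_{k-1}\big(\epsilon^{-\Theta(1)}\big)\qquad\text{as }\epsilon\to0.$$
*If $\delta$ has a fork, then $W_\delta(\nu,\epsilon)=\infty$ for all $0<\epsilon<1$ and $\nu\ge\nu_1(\delta,\epsilon)$.*

## 5. Discussion

The theorem of Xie et al. (2020) extends to exactly the fork-free patterns. For these patterns, the number of levels determines both the order of beliefs needed for optimality and the height of the tower needed for near-optimality. Since Theorem 3 concerns arbitrary policies, no other representation of histories can lower that height in the worst case.

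Three limitations remain. The degrees of the polynomials in Theorems 2 and 3(a) do not match. Theorem 2 loses $\epsilon$ at each compression time, so its bound depends on the horizon if histories are compressed at every step. Finally, the models of Theorem 3 have bounded size, but their probabilities and horizons depend on $\epsilon$ and, in part (b), on $t_0$. We leave open how fast the width can grow in a single fixed model, and what happens under random delays.

## A. Proofs on the Order of Beliefs

### A.1. Hidden Streams

*Proof of Lemma 1.* (a) By minimality, each stream in $H^i$ ends a route contained in $H^i$. Suppose that $i'$ receives no stream in $H^i$. Induction along such a route then places all its streams in $H^{i'}$, so $H^i\subseteq H^{i'}$. Hence $i'$ receives a stream in $H^i$, and a route ending there reaches $i'$.

(b) We use induction on $t\le\tau-D$. A stream outside $H^i$ is either received by $i$ with delay at most $D$, or is the action stream of an agent $i'$ that receives only streams outside $H^i$. In the second case, its entry $t$ is $u^{i'}_{t-1}$, which is a known function of the entries up to $t-1$ of streams outside $H^i$. ∎

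### A.2. Sufficiency of Order $k$

Fix a time $\tau$ and the rules before it, and drop the subscript $\tau$. Note that $c^j$ determines $c^{j+1},\dots,c^k$.

A *plan* $\theta^j$ assigns a continuation policy to each agent of level $j$ and each value of its window. All entries still in transit at time $\tau$ belong to $y$. Hence, given $y$ and plans $\theta=\theta^{1:k}$, the expected reward-to-go is a number $\alpha^\theta(y)$ that does not depend on the rest of the past.

For an agent $i$ of level $j$, the pair $(c^j,w^i)$ determines $o^i$, and the converse holds by Lemma 1(b). Choosing the rules from time $\tau$ on therefore amounts to choosing each $\theta^j$ as a function of $c^j$. Define $G_0(y;\theta^{1:k})\doteq\alpha^\theta(y)$ and
$$G_j(s;\theta^{j+1:k})\doteq\max_{\theta^j}\sum_{s'}s(s')\,G_{j-1}(s';\theta^{j:k}).\tag{2}$$
All distributions here have finite support.

**Lemma 4.** *If each $\theta^j$ is a function of $c^j$, then $E[\alpha^\theta(y)\mid c^k]\le G_k(s^k)$. Equality holds when $\theta^k,\dots,\theta^1$ are chosen in turn as maximizers in (2) at $s^k,\dots,s^1$. With fixed tie-breaking, this greedy $\theta^j$ is a function of $s^{j:k}$.*

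*Proof.* Since $c^j$ determines $\theta^{j:k}$,
$$E\big[G_{j-1}(s^{j-1};\theta^{j:k})\mid c^j\big]=\sum_{s'}s^j(s')\,G_{j-1}(s';\theta^{j:k})\le G_j(s^j;\theta^{j+1:k}).$$
Take expectations given $c^k$ and chain these inequalities over $j=1,\dots,k$. The greedy choice makes each of them an equality. It depends only on $s^j$ and $\theta^{j+1:k}$, hence only on $s^{j:k}$, which $c^j$ determines. ∎

The proof applies to any array $\alpha$ and any nonempty finite sets of plans.

*Proof of Theorem 1(a).* Start from an optimal policy. For $\tau=0,1,\dots,\ell-1$, replace its rules from time $\tau$ on with the greedy plans. By Lemma 4, the policy stays optimal and its rule at time $\tau$ takes the form (1). Later replacements change neither this rule nor the beliefs at time $\tau$.

By induction on $j$, the belief $s^j$ is a function of $h^S_j$ for $S$ the complement of $H_j$. This set is disjoint from $H_1,\dots,H_j$, so the final policy has order $k$. ∎

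*Proof of Lemma 2.* We show by induction on $j$ that $\mathrm{Law}(s^{j-1}_{\tau+1},e^j\mid c^j_\tau)$ is a function of $(s^{j:k}_\tau,a)$.

Given $c^1_\tau$, the augmented state has law $s^1_\tau$, and the joint action is determined by $y_\tau$, $s^{1:k}_\tau$ and $a$. The kernel $p$ then gives the law of $(y_{\tau+1},e^1)$. This proves the case $j=1$.

Assume the claim for $j$. Conditioning on $e^j$ gives the map $T^j$, and shows that $\mathrm{Law}(s^j_{\tau+1},e^j\mid c^j_\tau)$ is a function of $(s^{j:k}_\tau,a)$. Now $e^{j+1}$ is part of $e^j$. Given $c^{j+1}_\tau$, the beliefs $s^{j+1:k}_\tau$ are fixed and $s^j_\tau$ has law $s^{j+1}_\tau$. Averaging over $s^j_\tau$ proves the claim for $j+1$.

The case $j=k$ gives $\Omega$. The same averaging, applied to $E[r(x_\tau,u_\tau)\mid c^1_\tau]$, gives $R$. ∎

*Proof of Corollary 1.* Lemma 4 gives $\upsilon^*_\tau=G_k$. By Lemma 2 and Lemma 4 at time $\tau+1$, the expression in braces is the best conditional value of a continuation that begins with $a$. By Lemma 4 at time $\tau$, some optimal continuation begins with a belief-dependent rule. ∎

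### A.3. Embedding Games in a Sharing Pattern

All our counterexamples are *round games*. Such a game has a finite state and is played in rounds $0,1,\dots$. A public component of the state, the *phase*, specifies who moves and which moves are legal. After the moves, nature makes a time-homogeneous random transition. It emits a public symbol, which includes the moves and the new phase, and a private symbol $\sigma^j$ for each player $j$. The game may end in a win or a loss.

Assign the players to distinct agents $i_j$, and give player $j$ a route that reaches $i_j$. We say that player $j$ *can see* the public symbols, and also $\sigma^{j'}$ whenever $i_j$ receives a stream of route $j'$. Lemma 1(a) provides the following assignments.

- **With $k$ levels.** Take $i_j$ of level $j$. For $j<k$, take route $j$ inside $H_{j+1}$, and let route $k$ be the single stream $z^{i_k}$. Player $j$ cannot see $\sigma^1,\dots,\sigma^{j-1}$.
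- **With a fork $i_1,i_2$.** Take route 1 inside $H^{i_2}$ and route 2 inside $H^{i_1}$. Neither player can see the other's private symbols.

**Lemma 5.** *For each round game and each $L$, there is a normalized Dec-POMDP with $\gamma=1$ and horizon $L\Delta$ that has the properties below. Its size is bounded in terms of $\delta$ and the numbers of states, moves and symbols of the game.*

*(a) Consider a strategy profile in which each player uses only the public symbols and its own private symbols. Some joint policy has value equal to the probability that this profile wins within $L$ rounds.*

*(b) Every joint policy $\pi$ induces a profile in which each player uses only the symbols it can see. For each outcome of nature's draws, $\pi$ earns $1$ if this profile wins within $L$ rounds with no prior deviation (defined below), and earns $0$ otherwise.*

*(c) Suppose that $\pi$ has width at most $K$ at time $t_0\Delta$. Then each player has a label in $\{1,\dots,K\}$, determined by the symbols it can see from rounds before $t_0$. Its moves from round $t_0$ on depend only on this label, the phase at the start of round $t_0$, and the symbols emitted since.*

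*Proof.* Actions and observations have a slot $0$ and one slot per player. Round $t$ occupies times $t\Delta,\dots,(t+1)\Delta-1$ and proceeds as follows.

1. At time $t\Delta$, each moving player writes a legal move in slot $0$, and nature makes the transition.
2. The observations at time $t\Delta+1$ all carry the public symbol in slot $0$. The first stream of route $j$ carries $\sigma^j$ in slot $j$.
3. At time $t\Delta+g(D+1)$, the owner of the $g$th action stream of route $j$ writes $\sigma^j$ in slot $j$.

All other slots are blank. An action that breaks these rules is a *deviation*, and leads to an absorbing state without reward. A win pays $1$ once and then leads to that state. To enforce the rules, the model stores the game state, the position within the round and the current private symbols.

Stream $\phi_g$ of route $j$ carries $\sigma^j$ in entry $t\Delta+g(D+1)+1$. Every agent that receives this stream has that entry by time $t\Delta+(g+1)(D+1)$. So each relay can be performed on time. Since $g\le n$, every nonblank entry of round $t$ is delivered by time $(t+1)\Delta$. This proves (a).

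For (b), consider the *corrected run* of $\pi$. In it, relay slots and blank slots are overwritten with their required contents, illegal moves are replaced with a fixed legal move, and histories record the corrected actions. The history of $i_j$ is then a function of the symbols that player $j$ can see, which defines the induced profile. The true and corrected runs agree until the first deviation.

For (c), let the label index the continuation policy of $i_j$ at its corrected history at time $t_0\Delta$. Every entry received later is either blank or determined by the symbols emitted from round $t_0$ on. ∎

### A.4. Necessity of Order $k$ and of Fork-Freeness

Both games in this section have three rounds. In round 0, nature emits private symbols and stores one bit. Round 1 is idle, and the players move in round 2.

Suppose that nobody deviates, and consider time $2\Delta$. The windows are constant and $y$ is equivalent to the stored bit. Each $c^S$ is equivalent to the private symbols of round 0 whose routes meet $S$.

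*Proof of Theorem 1(b).* Nature draws independent uniform bits $\xi_0,\dots,\xi_k$ and stores $d_0\doteq\xi_0$. For $j\ge1$, let $d_j\doteq\xi_{j-1}$ if $\xi_j=1$, and $d_j\doteq\,?$ otherwise. The private symbols are $\sigma^j\doteq(d_j,\dots,d_k)$, so player $j$ knows exactly $\sigma^j$.

Player $j$ plays $v_j\in\{0,1,?\}$. Its target is $\xi_0$ if $j=1$, and the indicator of $v_{j-1}\ne\,?$ otherwise. Its score is $2/3$ if $v_j=\,?$, and otherwise the indicator that $v_j$ equals the target. The team wins with probability $\frac12+\sum_j\eta^j\,\mathrm{score}_j$, where $0<\eta\le1/3$.

There are finitely many profiles. For small $\eta$, an optimal profile therefore maximizes the expected scores lexicographically. Given $\sigma^j$, the bit $\xi_{j-1}$ equals $d_j$ if $d_j\ne\,?$, and is uniform otherwise. So when the target is $\xi_{j-1}$, the unique best move is $v_j=d_j$, and the next target is then $\xi_j$. By induction, the unique optimal profile is $v_j=d_j$ for all $j$.

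By Lemma 5, an optimal policy induces this profile. It almost surely does not deviate, because the winning probability given $\xi_0,\dots,\xi_k$ is always at least $1/2$.

At time $2\Delta$, each $c^S$ is equivalent to $(d_j,\dots,d_k)$ for some $j=j(S)\in\{1,\dots,k+1\}$. We claim that, for $m\le k-1$, every $h^S_m$ is a function of $(d_1,\dots,d_m)$, and is constant if $j(S)>m$. This is clear for $m=0$. If it holds for $m$, then $h^S_{m+1}$ is the law of a function of $(d_0,\dots,d_m)$ given $(d_j,\dots,d_k)$. There are two cases.

- If $j\ge m+2$, the two tuples depend on disjoint sets of bits, so this law is constant.
- If $j\le m+1$, the conditioning includes $d_{m+1}$, which determines $\xi_{m+1}$. The variables $d_{m+2},\dots,d_k$ depend only on $\xi_{m+1}$ and later bits, so they can be dropped.

This proves the claim. If $S\cap H_k=\emptyset$, then $j(S)\ge k$. An optimal policy of order $k-1$ would therefore make $v_k$ constant, which contradicts $v_k=d_k$. ∎

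*Proof of Theorem 1(c).* We embed the standard parity example of signals that belief hierarchies do not distinguish (cf. Ely & Pęski, 2006). Nature emits independent uniform bits $\sigma^1,\sigma^2$ and stores $\sigma^1\oplus\sigma^2$. Each player plays a bit, and the team wins if the sum of the two moves modulo 2 is the stored bit. The optimal value is $1$, so an optimal policy almost surely does not deviate.

Flipping both private bits preserves their law, preserves $y$, and permutes the cells of the partition generated by each $c^S$. By induction on $m$, every $h^S_m$ is invariant under this flip. If $S\cap H^{i_1}=\emptyset$, then $h^S_m$ is also a function of $\sigma^1$ alone, so it is constant. The same holds for $i_2$. An optimal policy of order $\infty$ would thus play constant moves and have value $1/2$, a contradiction. ∎

## B. Proofs on Width

### B.1. The Upper Bound

*Proof of Lemma 3.* In the notation of App. A.2, define the *signatures*
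$$\beta_1(\theta^{1:k})\doteq\alpha^\theta,\qquad\beta_{j+1}(\theta^{j+1:k})\doteq\{\beta_j(\theta^j,\theta^{j+1:k}):\theta^j\text{ a plan}\}.$$
By (2) and induction, $G_{j-1}(\cdot\,;\theta^{j:k})$ depends on the plans only through $\beta_j(\theta^{j:k})$. Unfolding (2) with $\Lambda_\tau\doteq\beta_{k+1}$ gives the formula. ∎

*Proof of Theorem 2.* Start from an optimal policy and treat the times in $C$ from latest to earliest. After treating a time, record the continuation policies that each agent uses there.

Let $\tau$ be the next time to treat. Call a continuation policy at $\tau$ *admissible* if all its own continuations at previously treated times are recorded ones. The current policy uses only admissible continuations. Restrict all plans to admissible continuations.

Each $\alpha^\theta$ lies in $[0,1]^Y$. Round its coordinates down to multiples of $\epsilon$, and form (2) and the signatures from the rounded array. Then $\beta_1$ takes at most $N_1$ values, and $\beta_{j+1}$ takes at most $2^{N_j}=N_{j+1}$ values.

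For each $\theta^{j+1:k}$, keep one plan $\theta^j$ per value of $\beta_j(\theta^j,\theta^{j+1:k})$. This leaves the maxima in (2) unchanged. Choose greedy plans among those kept. Over all histories, level $j$ then uses at most $N_j\cdots N_k$ plans, and each plan gives an agent at most $|Y|$ continuation policies. Assign one of these to every history of probability zero.

By Lemma 4, the rounded value of the new plans is at least the rounded value of the old ones. Rounding lowers any value by an amount in $[0,\epsilon]$, so the true value falls by at most $\epsilon$. Admissibility preserves the width bounds at later times. The total loss is at most $|C|\epsilon$. ∎

### B.2. The Lower Bound With $k$ Levels

*Proof of Theorem 3(a).* In the game below, nature shows everyone a random tree, and better informed players know more of a hidden path through it. They can point along this path but cannot afford to describe the tree, so player $k$ has to remember it.

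**Parameters.** Let $\lambda$ be the largest even integer not exceeding $\epsilon^{-1/17}$, and assume that it is large in terms of $k$. Put $\zeta\doteq\lambda^{-17}\ge\epsilon$, $\mu_1\doteq\lambda^8$ and $n_2\doteq\lambda$. For $j\ge2$, put
$$n_{j+1}\doteq2^{n_j/2},\qquad\mu_j\doteq\lambda n_j,\qquad\kappa_j\doteq\frac1{\lambda\mu_j},\qquad B_j\doteq\frac{34}{\kappa_j}=34\lambda^2n_j.$$

**Random trees.** A $0$-tree is a uniform bit. A $j$-tree is a list of $N=g+g'+1$ independent $(j-1)$-trees, where $g$ and $g'$ are independent geometric variables on $\{0,1,\dots\}$ with success probability $1/\mu_j$. Entry $g+1$ is *marked*, but marks are not part of the tree. Given the tree, the marks of its lists are independent and uniform. Since $P(N=v)=v\mu_j^{-2}(1-1/\mu_j)^{v-1}$,
$$E[N]\le2\mu_j,\qquad E[1/N]=1/\mu_j.\tag{3}$$

Draw a $k$-tree $A_k$ and follow the marks to obtain $A_{k-1},\dots,A_0$. Each $A_j$ is distributed as a $j$-tree. Let $g_j+1$ be the position of $A_{j-1}$ in $A_j$, and let $\mathcal F_j$ be generated by $A_k,g_k,\dots,g_{j+1}$. Given $\mathcal F_j$, the tree $A_j$ is known and $A_{j-1}$ is a uniformly chosen entry of it. In particular, the mean $q$ of the bits of $A_1$ equals $P(A_0=1\mid\mathcal F_1)$.

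**The game.** It has four parts.

1. *Printing.* Nature prints $A_k$ publicly, one bracket or bit per round, and stores $A_0$. The symbol $\sigma^j$ is $1$ when the opening bracket of $A_j$ is printed, and $0$ in all other rounds.
2. *Pause.* Nothing happens. The pause ends in each round with a probability fixed below.
3. *Pointing.* In stage $j=k,\dots,2$, player $j-1$ plays `wait` some number $m_j$ of times and then `stop`. Each `wait` independently causes a hidden fault with probability $\kappa_j$. A stage with at least 17 faults *fails*. Failures are not announced.
4. *Guessing.* Player $k$ plays a sequence of bits and then `stop`. Two hidden registers start at $0$, and each bit overwrites each register independently with probability $1/2$. The team wins if no stage failed and at least one register equals $A_0$.

Geometric variables are memoryless. To print the tree, nature therefore only needs to record, for each open list, whether its marked entry is ahead, current or behind. The numbers of states, moves and symbols thus depend only on $k$, and Lemma 5 gives a model of size at most some $\nu_0(\delta)$.

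After bits $b_1,\dots,b_v$, the registers are independent with mean $\hat q\doteq\sum_ib_i2^{i-v-1}$. Both differ from $A_0$ with probability $(\hat q-A_0)^2$, which is the quadratic score of Brier (1950). Let $\psi$ be the probability that no stage fails, given $m_k,\dots,m_2$. If the $m_j$ and $\hat q$ are $\mathcal F_1$-measurable, the winning probability is
$$E\big[\psi\,(1-(\hat q-A_0)^2)\big]=\bar\upsilon-E\big[(1-\psi)(1-q(1-q))+\psi(\hat q-q)^2\big],\tag{4}$$
where $\bar\upsilon\doteq1-E[q(1-q)]$.

**Step 1: a good profile.** Player $j-1$ reads $g_j$ from its private symbols and plays $m_j=g_j$. Stage $j$ then fails with probability at most
$$E\binom{g_j}{17}\kappa_j^{17}=\big((\mu_j-1)\kappa_j\big)^{17}\le\zeta.$$
Player $k$ now knows $A_1$, and achieves $|\hat q-q|\le\zeta$.

Choose $t_0$ so that printing takes more than $t_0$ rounds with probability at most $\zeta$. Let the pause end with probability $\zeta/t_0$ per round. Choose $L>t_0$ so that the profile above finishes within $L$ rounds with probability at least $1-\zeta$. The optimal value is then at least $\bar\upsilon-(k+1)\zeta$.

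**Step 2: near-optimal policies guess accurately.** Take an $\epsilon$-optimal policy of width $K$ at time $t_0\Delta$, and consider its induced profile. Extend the profile by playing `stop` from round $L$ on. It wins with probability at least $\bar\upsilon-(k+2)\zeta$.

With probability at least $1-2\zeta$, round $t_0$ starts in the pause. On this event, the label $f_j$ of player $j$ is a function of $(A_k,g_k,\dots,g_{j+1})$. Extend this function arbitrarily to trees too long to print in $t_0$ rounds. By memorylessness, the remaining duration of the pause can be represented by a variable $\omega$ independent of the tree and its marks.

By Lemma 5(c), on the same event:

- $m_j$ is a function of $(f_{j-1},\omega,m_k,\dots,m_{j+1})$;
- $\hat q$ is a function of $(f_k,\omega,m_k,\dots,m_2)$.

Use these functions to define $m_j$ and $\hat q$ on the whole probability space. The profile's winning probability exceeds $E[\psi(1-(\hat q-A_0)^2)]$ by at most $2\zeta$. For each value of $\omega$, identity (4) applies. We can therefore fix $\omega$ so that
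$$E\big[(1-\psi)(1-q(1-q))+\psi(\hat q-q)^2\big]\le(k+4)\zeta.\tag{5}$$

The number of faults in $B_j$ waits has mean 34 and variance at most 34. If some $m_j\ge B_j$, Chebyshev's inequality gives $\psi\le1/2$, so the integrand in (5) is at least $3/8$. If $|\hat q-q|>\lambda^{-8}$, the integrand is at least $\lambda^{-16}$. Hence the event
$$\mathcal E_1\doteq\{m_j<B_j\text{ for all }j,\ \text{and }|\hat q-q|\le\lambda^{-8}\}$$
fails with probability at most $(k+4)/\lambda$.

**Step 3: one report covers few trees.** A *$1$-report* is a real number. It *covers* a $1$-tree whose mean is within $\lambda^{-8}$ of it. For $j\ge2$, a *$j$-report* is a list of $B_j$ many $(j-1)$-reports, indexed from $0$. It *covers* a $j$-tree if the tree has at least $n_j$ entries and at least half of them are each covered by some entry of the report. Let $\rho_j$ be the supremum, over $j$-reports, of the probability of covering a random $j$-tree.

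A sum of $N$ uniform bits takes each value with probability at most $N^{-1/2}$. By (3) and Jensen's inequality,
$$\rho_1\le E\big[(2\lambda^{-8}N+1)N^{-1/2}\big]\le4\lambda^{-4}.$$
Suppose that $B_j\rho_{j-1}\le1/16$. Given $N$, the entries of a $j$-tree are independent, and each is covered by some entry of a fixed report with probability at most $1/16$. A union bound over sets of entries gives
$$\rho_j\le\sup_{N\ge n_j}2^N16^{-N/2}=2^{-n_j}.\tag{6}$$
For large $\lambda$, the supposition holds at every $j\ge2$ by induction, because $B_2\rho_1\le136/\lambda$ and $B_{j+1}2^{-n_j}\le34\lambda^22^{-\lambda/2}$.

**Step 4: player $k$'s labels cover most trees.** The label $f_k$ determines a $k$-report $Q_k$, whose entry at position $(m_k,\dots,m_2)$ is the guess $\hat q$ made after those waits. Let $Q_{j-1}$ be entry $m_j$ of $Q_j$. It is undefined if $Q_j$ is undefined or $m_j\ge B_j$. The report $Q_j$ depends only on $f_j,\dots,f_k$, so it is $\mathcal F_j$-measurable.

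Let $\mathcal E_j$ be the event that $Q_j$ is defined and covers $A_j$. For $j=1$, this agrees with Step 2.

Suppose that $j\ge2$, that $\mathcal E_j$ fails, and that $A_j$ has at least $n_j$ entries. This event belongs to $\mathcal F_j$. On it, either $Q_j$ is undefined or more than half of the entries of $A_j$ are covered by no entry of $Q_j$. Since $A_{j-1}$ is a uniform entry given $\mathcal F_j$, the event $\mathcal E_{j-1}$ fails with conditional probability at least $1/2$, however $m_j$ is chosen.

By (3) and Markov's inequality, $A_j$ has fewer than $n_j$ entries with probability at most $n_j/\mu_j=1/\lambda$. Therefore
$$P(\mathcal E_j^c)\le2P(\mathcal E_{j-1}^c)+1/\lambda,$$
and so $P(\mathcal E_k^c)\le2^{k-1}(k+5)/\lambda\le1/2$.

As $Q_k$ takes at most $K$ values, we obtain $K\rho_k\ge1/2$. For $k=1$, this gives $K\ge\lambda^4/8$. For $k\ge2$, (6) gives $K\ge2^{n_k-1}\ge2^{n_k/4}$, and we have $n_{j+1}/4\ge2^{n_j/4}$ for all $j\ge2$. In both cases, for small $\epsilon$,
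$$K\ge\exp_{k-1}(\lambda/4)\ge\exp_{k-1}(\epsilon^{-1/18}).\qquad∎$$

### B.3. The Lower Bound With a Fork

*Proof of Theorem 3(b).* Put $\eta\doteq(1-\epsilon)/4$ and choose a prime $q\ge1/\eta$. The game keeps a hidden register in $\mathbb F_q$, initially $0$, and has two phases.

In each round of the first phase, nature emits independent uniform symbols $\sigma^1,\sigma^2\in\mathbb F_q$ and adds their product to the register. The phase then ends with probability $\eta/t_0$. In each round of the second phase, both players play an element of $\mathbb F_q$, and the product is subtracted. Player 1 may instead play `stop`, in which case the team wins if the register is $0$. The model given by Lemma 5 has size bounded in terms of $\delta$ and $q$.

Replaying the private symbols and then stopping always wins. Choose $L>t_0$ so that this profile finishes within $L$ rounds with probability at least $1-\eta$. An $\epsilon$-optimal policy then has value at least $3\eta$. Let $K$ be its width at time $t_0\Delta$.

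With probability at least $1-\eta$, round $t_0$ starts in the first phase. Condition on this event and fix nature's later draws. The first $t_0$ private symbols of the two players form independent uniform vectors $\mathbf a,\mathbf b\in\mathbb F_q^{t_0}$. Player 1's label is a function $f(\mathbf a)$. By Lemma 5(c), all later moves are determined by $(f(\mathbf a),\mathbf b)$. Winning therefore implies $\langle\mathbf a,\mathbf b\rangle=g(f(\mathbf a),\mathbf b)$ for some fixed function $g$.

We now use the usual inner-product estimate (cf. Chor & Goldreich, 1988). For a nontrivial additive character $\chi$ of $\mathbb F_q$, orthogonality and the Cauchy–Schwarz inequality give
$$\begin{aligned}\big|E\,\chi\big(\langle\mathbf a,\mathbf b\rangle-g(f(\mathbf a),\mathbf b)\big)\big|&\le q^{-t_0}\sum_{v=1}^KE_{\mathbf b}\Big|\sum_{\mathbf a'\in f^{-1}(v)}\chi(\langle\mathbf a',\mathbf b\rangle)\Big|\\&\le q^{-t_0}\sum_{v=1}^K|f^{-1}(v)|^{1/2}\le\sqrt{K/q^{t_0}}.\end{aligned}$$
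Averaging over all $q$ characters bounds the conditional winning probability by $1/q+\sqrt{K/q^{t_0}}$. Hence $3\eta\le2\eta+\sqrt{K/q^{t_0}}$, and
$$K\ge\eta^2q^{t_0}\ge(1-\epsilon)^2\,2^{t_0}/16.\qquad∎$$
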